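# Minimax exponents for the threshold-response function with a discretized biomarker and covariate-dependent outcome missingness

Claude

*Autonomous unpublished manuscript*

**Summary.** The covariate-adjusted threshold-response function can be estimated from a dichotomized biomarker when outcome missingness depends only on baseline covariates. Van der Laan, Zhang and Gilbert (2021) showed that doing so costs efficiency. We show that it can cost a power of the sample size. We fix the threshold and assume that the missingness probability, the outcome regression and the biomarker density have Hölder smoothness $\alpha,\beta,\gamma$ in $d$ covariates. The regression also has mixed smoothness $\kappa\le1$ in the biomarker, and the covariate density is only bounded above and below. Under positivity, if the biomarker is recorded on $K$ levels above the threshold, the minimax risk equals, up to factors $n^{o(1)}$,

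$$n^{-1/2}+n^{-\min(\alpha+\beta,\ \beta+\gamma,\ 2\gamma)/d}+\min(K,n)^{-\kappa}\,n^{-(\alpha+\gamma)/d}.$$

Dichotomizing can therefore come arbitrarily close to halving the exponent. The last term involves all three nuisance functions and persists when the biomarker is recorded exactly. We prove this with priors on two crossed partitions. We also give smoothness conditions for efficient estimation that are sharp except in cases of equality. For an exactly recorded biomarker and $\kappa\ge1/2$, the results extend to missingness that depends on the biomarker with the same mixed smoothness.

## 1. Introduction and previous work

Vaccine trials often summarize an immune marker by the risk of disease among participants whose marker exceeds a given level. Donovan, Hudgens and Gilbert (2019) studied this threshold-response function without covariate adjustment. Van der Laan, Zhang and Gilbert (2021), hereafter VZG, treated the covariate-adjusted version with missing outcomes. They interpreted it as the effect of a stochastic intervention, building on Stitelman, Hubbard and Jewell (2010). Their sequential-regression estimator is efficient when four nuisance functions are estimated at rate $o_P(n^{-1/4})$.

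VZG also asked what is lost by keeping only the indicator that the marker exceeds the threshold. With complete outcomes, no efficiency is lost. If missingness depends only on baseline covariates, the indicator still identifies the estimand, but the asymptotic variance can increase. Their simulations show little loss when risk is monotone in the marker. Two questions remain. How far can the $n^{-1/4}$ condition be weakened? Once it is weakened, is the cost of dichotomizing still a constant factor?

For the mean of an outcome missing at random, which involves a single regression, the first question is well understood. Root-$n$ estimation is impossible when the two smoothness indices sum to less than $d/2$ (Robins et al., 2009). Higher-order influence functions give efficient estimators when the sum exceeds $d/2$ (Robins et al., 2017), even with a rough covariate density (Liu et al., 2017). Below the root-$n$ regime, a rough density can slow estimation. This is known for variances (Aronow and Lopatto, 2026), conditional treatment effects (Hou and Li, 2026) and expected conditional covariances (Park, 2026, as cited in arXiv:2612.45279). Kallus and Mao (2020) measure the value of an auxiliary variable for missing outcomes through efficiency bounds. We know of no earlier result on how recording such a variable coarsely affects the minimax exponent.

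This article makes four contributions, under the smoothness and positivity conditions of Section 2. (1) For covariate-dependent missingness, we find the minimax exponent for every number of recorded marker levels. (2) We deduce exactly when dichotomizing lowers the exponent, how large the loss can be, and how many levels prevent it. (3) We show that a term of third order in the nuisance functions is unavoidable even with the exact marker, although the usual remainder is of second order. (4) We give an efficient estimator under conditions that are sharp except in cases of equality. With a common smoothness in the covariates and $\kappa\ge1/2$, it needs half the derivatives required by the $n^{-1/4}$ condition, also under marker-dependent missingness.

The pairwise terms in our rate are of the kind familiar from single-regression problems. What is new is the dependence on the number of levels, the third-order term, and the crossed construction that forces it. Several tools are borrowed. Moment-matching priors are used by Lepski, Nemirovski and Spokoiny (1999) and, for rough designs, by Aronow and Lopatto (2026). Fitting undersmoothed nuisance functions on separate folds is due to Newey and Robins (2018); see also McClean et al. (2024). Our fitting recursion is a version of the Neumann series in Liu et al. (2017), and our regression space is a sparse grid (Smolyak, 1963).

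Section 2 defines the model. Section 3 gives the minimax exponent and its consequences, and Section 4 explains the third-order term. Section 5 presents the estimator and its asymptotic properties. The lower bounds are proved in Web Appendix A and the upper bounds in Web Appendix B.

## 2. Notation, data structure, and statistical model

We observe $n$ independent copies of $O=(W,A,\Delta,\Delta Y)\sim P$. The covariates $W$ lie in $[0,1]^d$, the marker $A$ lies in $[0,1]$, and the binary outcome $Y$ is seen when $\Delta=1$. Write $f(w)$ for the density of $W$ and $p(a\mid w)$ for the conditional density of $A$. Let

$$G(a,w)=P(\Delta=1\mid A=a,W=w),\qquad Q(a,w)=E[Y\mid A=a,W=w,\Delta=1].$$

Fix a threshold $v\in(0,1)$, and put $D=1(A\ge v)$ and $g_v(w)=P(D=1\mid W=w)$. For a function $y(a,w)$, define

$$\mathcal Ey(w)=\int_v^1y(a,w)\,\frac{p(a\mid w)}{g_v(w)}\,da .$$

With $Q_v=\mathcal EQ$, the estimand is $\Psi_v(P)=E\,Q_v(W)$. By Lemma 1 of VZG, its nonparametric efficient influence function is $\Phi_P-\Psi_v(P)$, where

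$$\Phi_P(O)=D\lambda\{\Delta\rho\,(Y-Q)+Q-Q_v\}+Q_v,\qquad \lambda=1/g_v,\quad\rho=1/G. \tag{1}$$

Let $\|\cdot\|_{C^\tau}$ be the Hölder norm on $[0,1]^d$. It is the maximum of the supremum norms of the derivatives of order less than $\tau$ and the Hölder constants, with exponent $\tau-\lceil\tau\rceil+1$, of the highest of these derivatives. Fix $\alpha,\beta,\gamma>0$, $\kappa\in(0,1]$ and $L\ge4$. We use the following conditions, required for all $a,a'\in[0,1]$.

- **(A1)** $L^{-1}\le f\le L$, $\ L^{-1}\le p\le L$ and $G\ge L^{-1}$.
- **(A2)** $\|p(a\mid\cdot)\|_{C^\gamma}\le L$.
- **(A3)** $\|Q(a,\cdot)\|_{C^\beta}\le L$ and $\|Q(a,\cdot)-Q(a',\cdot)\|_{C^\beta}\le L|a-a'|^\kappa$.
- **(A4)** $G$ depends only on $w$, and $\|G\|_{C^\alpha}\le L$.
- **(A4′)** $\|G(a,\cdot)\|_{C^\alpha}\le L$ and $\|G(a,\cdot)-G(a',\cdot)\|_{C^\alpha}\le L|a-a'|^\kappa$.

Our main model $\mathcal M$ consists of the laws satisfying (A1)–(A4). It corresponds to what VZG call quasi-informative missingness. Replacing (A4) by (A4′) gives the larger model $\mathcal M'$ with informative missingness.

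Neither model requires smoothness of $f$, or of $p$ as a function of $a$. For $L$ large enough, the mixed condition (A3) covers additive logistic regressions with a $\kappa$-Hölder marker effect and a $\beta$-Hölder covariate effect.

A *$K$-level code* is a measurable map $\zeta:[0,1]\to\{0,1,\dots,K\}$ with $\zeta(a)=0$ exactly when $a<v$. The coded data are copies of $(W,\zeta(A),\Delta,\Delta Y)$. Thus $K=1$ is dichotomization. We write $K=\infty$ when $A$ is recorded exactly. The minimax risk is

$$R_n(K)=\inf_\zeta\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M}E_P|\hat\psi-\Psi_v(P)|,$$

where $\hat\psi$ ranges over functions of the coded data. The code may depend on $n$, and its levels need not be intervals. Constants $c,C>0$ never depend on $n$, $K$, $\zeta$ or $P$.

## 3. Minimax exponent and the cost of dichotomizing

Put $s=\min(\alpha+\beta,\ \beta+\gamma,\ 2\gamma)$ and

$$r_n(K)=n^{-1/2}+n^{-s/d}+(K\wedge n)^{-\kappa}\,n^{-(\alpha+\gamma)/d}.$$

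**Theorem 1.** *For every $\eta>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $K\in\{1,2,\dots,\infty\}$,*

$$n^{-\eta}r_n(K)\le R_n(K)\le n^{\eta}r_n(K).$$

The minimax exponents over $\mathcal M$ for the dichotomized and the exact marker are therefore

$$e_1=\min\Big\{\frac12,\ \frac sd,\ \frac{\alpha+\gamma}d\Big\},\qquad e_\infty=\min\Big\{\frac12,\ \frac sd,\ \frac{\alpha+\gamma}d+\kappa\Big\}.$$

**Corollary 1.** *In the model $\mathcal M$:*

1. *Dichotomizing lowers the exponent if and only if $\alpha<\gamma<\beta$ and $\alpha+\gamma<d/2$.*
2. *Always $e_1>e_\infty/2$. There are models with $e_\infty=1/2$ and $e_1$ arbitrarily close to $1/4$.*
3. *For $x\in[0,1]$, recording $\lceil n^x\rceil$ levels retains the exponent $e_\infty$ if and only if $x\ge(e_\infty-e_1)/\kappa$.*

For the first claim, note that $\alpha+\gamma<s$ exactly when $\alpha<\gamma<\beta$. If $e_1<e_\infty$, then $e_1=(\alpha+\gamma)/d>\gamma/d\ge e_\infty/2$. The extreme case is approached with $\kappa=1$, $\beta>d/2$, $\gamma\downarrow d/4$ and $\alpha\downarrow0$. The third claim is read from $r_n(K)$.

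Dichotomizing can thus nearly square the sample size needed for a given accuracy. When $\kappa=1$, about $n^{1/4}$ levels always retain the exponent, and no smaller power does so in every model. The table gives examples with $d=4$.

| $\alpha$ | $\beta$ | $\gamma$ | $\kappa$ | $e_1$ | $e_\infty$ | Levels needed for $e_\infty$ |
|---|---|---|---|---|---|---|
| 5/4 | 5/4 | 5/4 | 1 | 1/2 | 1/2 | $1$ |
| 1/4 | 2 | 5/4 | 1 | 3/8 | 1/2 | $n^{1/8}$ |
| 1/4 | 2 | 5/4 | 1/4 | 3/8 | 1/2 | $n^{1/2}$ |
| 1/4 | 2 | 5/4 | 1/16 | 3/8 | 7/16 | $n$ |

The lower bounds in Theorem 1 use rough covariate densities. The loss of the root-$n$ rate does not depend on them. It occurs even when risk is a known, linear, decreasing function of the marker.

**Proposition 1.** *Suppose $\alpha\le\gamma$ and $\alpha+\gamma<d/2$. Over the laws in $\mathcal M$ with $f\equiv1$ and $Q(a,w)=3/4-a/2$, every estimator based on the dichotomized data has maximal risk at least*

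$$c\,n^{-2(\alpha+\gamma)/(2\alpha+2\gamma+d)}.$$

If also $\gamma>d/4$, Theorem 3 below, with $\kappa=1$ and $\beta$ large, gives root-$n$ estimation over these same laws from the exact marker.

**Remark 1.** If $\Delta\equiv1$, the minimax exponent is $\min\{1/2,(\gamma+\beta\wedge\gamma)/d\}$ for every $K$. The upper bound is Theorem 1 with $\alpha$ large. The lower bound comes from families (ii) and (iii) of Web Appendix A.2, which have no missing outcomes. So VZG's finding that dichotomizing is free with complete outcomes extends from variances to exponents.

**Remark 2.** When $\kappa\ge1/2$, Theorem 1 remains true if the second part of (A3) is weakened to $|Q(a,w)-Q(a',w)|\le L|a-a'|^\kappa$. See Web Appendix B.4.

## 4. The third-order term

Let $\hat\Phi$ be (1) evaluated at nuisance estimates, which are held fixed in the following expectations. Direct calculation gives $P\hat\Phi-\Psi_v(P)=\mathrm{Rem}_1+\mathrm{Rem}_2$, where

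$$\mathrm{Rem}_1=P\big[D\Delta\hat\lambda(\hat\rho-\rho)(Q-\hat Q)\big],\qquad \mathrm{Rem}_2=P\big[D(\hat\lambda-\lambda)(Q_v-\hat Q_v)\big]. \tag{2}$$

Each remainder is a product of two errors, so one might expect a rate involving only pairs of smoothness indices. We explain informally why a third factor appears.

Under (A4), the error $\hat\rho-\rho$ is a function of $w$. It meets $Q-\hat Q$ only through the average $\mathcal E(Q-\hat Q)$. Variation of $Q$ within a marker level has size $K^{-\kappa}$ and need not involve $w$ at all. Averaging it against $p(\cdot\mid w)$ turns it into a function of $w$ with the roughness of $p$. At the finest resolvable scale $n^{-1/d}$, this function varies by $K^{-\kappa}n^{-\gamma/d}$, while $\rho$ varies by $n^{-\alpha/d}$. The product is the last term of $r_n(K)$. Even an exact marker cannot resolve variation in $a$ at scales below $1/n$.

A lower bound for the exact marker must perturb $G$ on small cubes of covariate values, $Q$ on short intervals of marker values, and $p$ on their products. The mixture likelihood then does not factor over one partition. We treat each observation as an edge joining its cube to its interval. The resulting random graph has small components. We construct two priors whose mixtures agree exactly on every such graph, while the estimand differs.

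## 5. Methodology

### 5.1 A sequential-regression estimator with separate folds

Fix a tuning constant $\xi\in(0,1)$ and put $q=\lceil\max(\alpha,\beta,\gamma)\rceil$. Let $j_n$ be the largest integer with $2^{dj_n}\le n^{1-\xi}$.

Let $V_j^r$ be the functions of $w$ that are polynomials of total degree at most $r$ on each dyadic cube of side $2^{-j}$. Let $U_l$ be the step functions on $2^l$ equal subintervals of $[v,1]$, extended by zero below $v$. Define

$$S=\sum_{j=0}^{j_n}U_{l(j)}\otimes V_j^q,\qquad l(j)=\min\{d(j_n-j),\ \lfloor\log_2K\rfloor\}.$$

All functions in $S$ depend on $a$ through a single code with at most $K$ levels.

One routine fits every nuisance function. Put $m=\lfloor n/\log^3n\rfloor$ and $T=\lceil\log^2n\rceil$. Let $\mathcal U$ be a space of functions of $X$, where $X=W$ or $X=(A,W)$. Let $z$ be the vector of functions in a Lebesgue-orthonormal basis of $\mathcal U$. Given variables $B\in\{0,1\}$ and $Z\in[0,1]$, set $\theta_0=0$ and

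$$\theta_{t+1}=\theta_t+L^{-2}\,\mathbb P_{(t)}\big[z(X)\{Z-B\,z(X)^\top\theta_t\}\big],\qquad 0\le t<T. \tag{3}$$

Here $\mathbb P_{(t)}$ averages over $m$ observations not used before. The output $\mathrm{Fit}(\mathcal U,B,Z)=z^\top\theta_T$ estimates $E[Z\mid X]/E[B\mid X]$.

The estimator is computed in five steps.

1. Let $\hat\lambda=\mathrm{Fit}(V_{j_n}^q,D,1)$.
2. In the model $\mathcal M$, let $\hat\rho=\mathrm{Fit}(V_{j_n}^{3q},D\Delta,D)$. In $\mathcal M'$, let $\hat\rho=\mathrm{Fit}(S,D\Delta,D)$.
3. Let $\hat Q=\mathrm{Fit}(S,D\Delta,D\Delta Y)$.
4. Let $\hat Q_v=\mathrm{Fit}(V_{j_n}^q,D,D\check Q)$, where $\check Q$ is $\hat Q$ truncated to $[0,1]$.
5. Let $\hat\psi$ be the average of $\hat\Phi$ over the remaining $n'=n-4Tm$ observations.

Note that $n'/n\to1$. The degree $3q$ in Step 2 makes the approximation error for $\rho$ orthogonal to products of three local polynomials. This is how the estimator attains the third-order term.

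### 5.2 Risk and asymptotic inference

**Theorem 2.** *For every $\eta>0$ there are $\xi>0$ and $n_0$ such that, for $n\ge n_0$, the estimator $\hat\psi$ truncated to $[0,1]$ has maximal risk at most $n^\eta r_n(K)$ in each of the following cases:*

- *over $\mathcal M$, for every $K$;*
- *over $\mathcal M'$, if $\kappa\ge1/2$ and $K=\infty$.*

Since $\mathcal M\subset\mathcal M'$, the minimax exponent over $\mathcal M'$ is $\min(1/2,s/d)$ when $\kappa\ge1/2$ and the marker is exact. Allowing missingness to depend on the marker then costs nothing in the exponent, whereas dichotomizing the marker can.

**Theorem 3.** *Suppose $s>d/2$ and one of the following holds.*

- **(B1)** *The model is $\mathcal M$, and $n^x\le K\le\infty$ for some $x\in(0,1]$ with $x\kappa+(\alpha+\gamma)/d>1/2$.*
- **(B2)** *The model is $\mathcal M'$, with $\kappa\ge1/2$ and $K=\infty$.*

*Then, for all sufficiently small $\xi$ and uniformly over the model,*

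$$\sqrt n\,\{\hat\psi-\Psi_v(P)\}=n^{-1/2}\sum_{i=1}^n\{\Phi_P(O_i)-\Psi_v(P)\}+o_P(1).$$

*The sample variance of $\hat\Phi$ in Step 5 is consistent for $\operatorname{var}\Phi_P$.*

Wald intervals are therefore valid whenever $\operatorname{var}\Phi_P>0$. With the exact marker, the conditions for $\mathcal M$ are

$$\alpha+\beta>\frac d2,\qquad\beta+\gamma>\frac d2,\qquad\gamma>\frac d4,\qquad\frac{\alpha+\gamma}{d}+\kappa>\frac12 .$$

If any of these is strictly reversed, Theorem 1 rules out a minimax risk of order $n^{-1/2}$. By comparison, the $n^{-1/4}$ condition of VZG can hold uniformly over $\mathcal M$ only if $\alpha,\beta,\gamma>d/2$ and $\kappa>1/2$. This is because the optimal $L^2$ rate for a $\tau$-Hölder regression in $d$ dimensions is $n^{-\tau/(2\tau+d)}$ (Stone, 1982).

## 6. Conclusions

We found the minimax exponent for the threshold-response at a fixed threshold, under covariate-dependent missingness and (A1)–(A3), for every number of recorded marker levels. Efficiency bounds understate the cost of dichotomizing when the missingness probability is rougher than the marker density, the marker density is rougher than the outcome regression, and $\alpha+\gamma<d/2$. The same mechanism produces a third-order barrier to root-$n$ estimation with an exact marker.

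We have not determined the factors $n^{o(1)}$, or what happens in the cases of equality in Theorem 3. Under informative missingness, our matching bounds require an exact marker and $\kappa\ge1/2$. The estimator was designed to attain the exponents, and we make no claim about its performance at moderate sample sizes.

## Web Appendix A: Lower bounds

### A.1 Common ingredients

We use the standard reduction to two priors (Tsybakov, 2009, Chapter 2).

**Lemma A1.** *Suppose two priors on the model induce laws of the data within total variation distance $1/4$. Suppose $\Psi_v\le\psi_0$ with probability at least $7/8$ under one prior, and $\Psi_v\ge\psi_0+\delta$ with probability at least $7/8$ under the other. Then every estimator has maximal risk at least $\delta/8$.*

*Proof.* The test that compares $\hat\psi$ with $\psi_0+\delta/2$ errs with probability at least $3/8$ under one of the priors. Under that prior, $|\hat\psi-\Psi_v|\ge\delta/2$ with probability at least $1/4$. ∎

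Take $f=p=G=1$ and compare $Q=1/2$ with $Q=1/2+cn^{-1/2}$. This gives $R_n(\infty)\ge cn^{-1/2}$.

For the other terms, fix an integer $M\ge2$, on which constants may depend. Let $k$ be the smallest $d$th power of an integer with $k\ge n^{1+2/M}$, and let $h=k^{-1/d}$. We prove that, for large $n$ and every finite $K$,

$$R_n(\infty)\ge ch^s,\qquad R_n(K)\ge cK^{-\kappa}h^{\alpha+\gamma},\qquad R_n(\infty)\ge ck^{-\kappa}h^{\alpha+\gamma}. \tag{4}$$

Since $R_n(K)\ge R_n(\infty)$ and $M$ is arbitrary, (4) implies the lower bound in Theorem 1.

*A latent variable.* Let $j\sim\mathrm{Binomial}(M+1,1/2)$, and put $t=j/(2M+2)\in[0,1/2]$ and $\sigma=(-1)^j$. A difference of order $M+1$ annihilates polynomials of degree at most $M$, so

$$E[\sigma t^i]=0,\qquad0\le i\le M. \tag{5}$$

On the other hand,

$$\mu:=E\frac{\sigma}{1+t}=\int_0^\infty e^{-y}\Big(\frac{1-e^{-y/(2M+2)}}2\Big)^{M+1}dy>0. \tag{6}$$

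*Perturbations.* On the unit cube, let $\chi=1$ where the first coordinate is below $1/2$, and $\chi=-1$ elsewhere. Let $\phi$ be smooth and compactly supported in the interior of $\{\chi=1\}$, with $|\phi|\le1$, $\int\phi=0$ and $\omega_d:=\int\phi^2>0$.

Partition $[0,1]^d$ into $k$ cubes $I$ of side $h$. From now on, $\chi(w)$ and $\phi(w)$ denote the rescaled copies on every cube. Given numbers $t_I\in[0,1/2]$ and a small $\epsilon_1>0$, define for $w\in I$

$$F=1+t_I\chi,\qquad\tilde\phi=\frac{\phi}{1+t_I},\qquad f=F+\epsilon_1\phi,\qquad\pi=\frac Ff=\frac1{1+\epsilon_1\tilde\phi}. \tag{7}$$

Then

$$F\tilde\phi=\phi,\qquad\int_If=\frac1k,\qquad\int_If\tilde\phi=\frac{\epsilon_1\omega_d}{k(1+t_I)}. \tag{8}$$

The functions $\tilde\phi$ and $(\pi-1)/\epsilon_1$ vanish near the boundaries of the cubes. Their derivatives of order $i$ are bounded by $C_ih^{-i}$, so their $C^\tau$ norms are at most $Ch^{-\tau}$. Amplitudes of the form $c_0h^\tau$, with $c_0$ small, therefore give perturbations of small $C^\tau$ norm. With $c_0$ chosen in this way, all laws below belong to $\mathcal M$.

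The density of one observation is $fp-fpG$, $fpGQ$ or $fpG-fpGQ$, according to the value of $(\Delta,\Delta Y)$. It therefore suffices to study $fp$, $fpG$ and $fpGQ$.

### A.2 The pairwise terms and the coded marker

**Lemma A2.** *For every $K$-level code there are functions $u(a)$ and $Q^*(a)$ with the following properties. The function $u$ vanishes below $v$, satisfies $|u|\le2$, and integrates to zero over every level. The function $Q^*$ takes values in $[1/4,3/4]$ and satisfies (A3). Finally, $\int uQ^*\ge cK^{-\kappa}$.*

*Proof.* Split $[v,1]$ into $2K$ equal intervals. Let $b_1,\dots,b_{2K}$ be copies of the one-dimensional bump rescaled to these intervals. They are orthogonal in $L^2[v,1]$, each with squared norm $(1-v)\omega_1/(2K)$.

Let $\Pi_\zeta$ average over the levels of the code. It is an orthogonal projection of rank at most $K$, so

$$\sum_i\|b_i-\Pi_\zeta b_i\|^2\ge(1-v)\omega_1/2 .$$

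The left side is the mean of $\|b-\Pi_\zeta b\|^2$ when $b=\sum_i\pm b_i$ has independent fair signs. Fix signs that attain at least this mean. Put $u=b-\Pi_\zeta b$ and $Q^*=1/2+c_0K^{-\kappa}b$.

Then $\int uQ^*=c_0K^{-\kappa}\|u\|^2\ge cK^{-\kappa}$. Condition (A3) follows from $|b(a)-b(a')|\le\min(2,CK|a-a'|)$. ∎

Consider four families, all with $f$ as in (7). Below $v$, the density $p(\cdot\mid w)$ is the constant that makes it integrate to one. Family (iii) uses Lemma A2 with $K=1$, and family (iv) uses it with the given code.

| Family | $G$ | $p(a\mid w)$ for $a\ge v$ | $Q$ | $(\epsilon_1,\epsilon_2)/c_0$ |
|---|---|---|---|---|
| (i) | $\pi/2$ | $1$ | $\frac12+\epsilon_2(a-v)_+\tilde\phi$ | $(h^\alpha,h^\beta)$ |
| (ii) | $1$ | $\pi$ | $\frac12+\epsilon_2(a-v)_+\tilde\phi$ | $(h^\gamma,h^\beta)$ |
| (iii) | $1$ | $\pi(1+\epsilon_2\tilde\phi u)$ | $Q^*$ | $(h^\gamma,h^\gamma)$ |
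| (iv) | $\pi/2$ | $1+\epsilon_2\tilde\phi u$ | $Q^*$ | $(h^\alpha,h^\gamma)$ |

*The densities are affine in $t_I$.* In families (i)–(iii), the identities $f\pi=F$ and $F\tilde\phi=\phi$ show that $fp$, $fpG$ and $fpGQ$ are affine in $t_I$ for $w\in I$. For $a<v$ in families (ii) and (iii), this uses $fp=F+\epsilon_1\phi/v$ and $Q=1/2$.

In family (iv), the same holds for the coded data. Indeed, for each level $\mathcal J$ of the code,

$$\int_{\mathcal J}fp\,da=f|\mathcal J|,\qquad\int_{\mathcal J}fpG\,da=\frac F2|\mathcal J|,\qquad\int_{\mathcal J}fpGQ\,da=\frac F2\int_{\mathcal J}Q^*+\frac{\epsilon_2\phi}2\int_{\mathcal J}uQ^* .$$

*The mixtures are close.* Draw the $t_I$ independently, from the law of $t$ given $\sigma=1$ under one prior and given $\sigma=-1$ under the other. By (5), these two laws have the same first $M$ moments.

If no cube contains more than $M$ observations, the likelihood is a product over $I$ of polynomials in $t_I$ of degree at most $M$. The two mixture densities then coincide. Each cube has probability $1/k$ under every law in the family. The total variation distance is therefore at most $\binom n{M+1}k^{-M}\le1/n$.

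*The estimands are separated.* In each family, $Q_v=a_0+a_1\epsilon_2\tilde\phi$, where $a_0$ and $a_1$ do not depend on the $t_I$. We have $a_1=(1-v)/2$ in (i) and (ii), and $a_1=\int uQ^*/(1-v)$ in (iii) and (iv). By (8),

$$\Psi_v=a_0+a_1\epsilon_1\epsilon_2\omega_d\cdot\frac1k\sum_I\frac1{1+t_I}.$$

The last average has variance at most $1/k$. By (6), its means under the two priors differ by $2\mu$. Chebyshev's inequality and Lemma A1 give a risk of at least $ca_1\epsilon_1\epsilon_2$ for large $n$. This proves the first two bounds in (4).

### A.3 Crossed priors for the exact marker

*Two amplitude vectors.* The map $x\mapsto(\sum_rx_r^e)_{e=1}^M$ on $(0,1)^M$ has a nonzero Vandermonde Jacobian wherever the coordinates are distinct. By the inverse function theorem, there are $x^{(0)},x^{(1)}\in(0,1)^M$ with

$$\sum_r\big(x_r^{(0)}\big)^e=\sum_r\big(x^{(1)}_r\big)^e\quad(2\le e\le M),\qquad\sum_rx^{(0)}_r\ne\sum_rx_r^{(1)}. \tag{9}$$

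The two priors will differ only in whether $x=x^{(0)}$ or $x=x^{(1)}$.

*The laws.* Split each of $[0,v)$ and $[v,1]$ into $k$ equal intervals $J$. Give every cube $I$ and every interval $J$ its own copy of $(t,\sigma)$ and a label $\ell$ uniform on $\{1,\dots,M\}$. All these pairs and labels are independent.

Define $\phi_A(a)$, $F_A(a)$ and $\tilde\phi_A(a)$ as the one-dimensional versions of $\phi$, $F$ and $\tilde\phi$, using the intervals $J$ and the numbers $t_J$. Put

$$\Lambda_{IJ}=x_{\ell_I}1(\ell_I=\ell_J),\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=c_0\,(h^\alpha,h^\gamma,k^{-\kappa}).$$

Take $f$ from (7), and for $w\in I$ and $a\in J$ set

$$G=\frac\pi2,\qquad p=F_A+\epsilon_2\Lambda_{IJ}\sigma_I\sigma_J\,\tilde\phi\,\phi_A,\qquad Q=\frac12+\epsilon_3\tilde\phi_A .$$

We have $\int_Jp(a\mid w)\,da=|J|$, so $p$ is a density and $g_v=1-v$. Conditions (A1)–(A4) follow from the scaling bounds of Section A.1. The jumps of $F_A$ are allowed, because (A2) concerns only dependence on $w$.

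*The estimands are separated.* Since $F_A\tilde\phi_A=\phi_A$ and $\int_J\phi_A=0$, for $w\in I$ we have

$$Q_v(w)=\frac12+\epsilon_2\epsilon_3\omega_1\,\sigma_I\tilde\phi(w)\,\frac1k\sum_{J\subset[v,1]}\frac{\Lambda_{IJ}\sigma_J}{1+t_J}.$$

By (8),

$$\Psi_v=\frac12+\epsilon_1\epsilon_2\epsilon_3\,\omega_1\omega_d\cdot\frac1{k^2}\sum_I\sum_{J\subset[v,1]}\frac{\Lambda_{IJ}\sigma_I\sigma_J}{(1+t_I)(1+t_J)}. \tag{10}$$

The double average has mean $\mu^2M^{-2}\sum_rx_r$, which differs between the priors by (6) and (9). Its terms are bounded by one, and two terms are independent unless they share $I$ or $J$. Its variance is therefore at most $2/k$. For large $n$, the separation required in Lemma A1 holds with $\delta=c\epsilon_1\epsilon_2\epsilon_3$.

*The observation graph has small components.* Form a bipartite multigraph whose vertices are the cubes and the intervals. Each observation is an edge joining its cube to its interval. Under every law in the family, an edge joins $I$ and $J$ with probability $|I||J|$.

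Call two observations adjacent if they share a vertex. Given one observation, another is adjacent to it with probability at most $2/k$. A component with more than $M$ edges contains $M+1$ observations joined by a tree of adjacencies. By Cayley's formula, the probability that such a component exists is at most

$$\binom n{M+1}(M+1)^{M-1}(2/k)^M\le C/n. \tag{11}$$

*The mixtures agree when all components have at most $M$ edges.* Write $\Lambda^*=\epsilon_2\Lambda_{IJ}\sigma_I\sigma_J$. For $w\in I$ and $a\in J$,

$$\begin{aligned}
fp&=fF_A+\Lambda^*\,(f\tilde\phi)\,\phi_A,\\
2fpG&=FF_A+\Lambda^*\,\phi\,\phi_A,\\
2fpGQ&=F(F_A/2+\epsilon_3\phi_A)+\Lambda^*\,\phi\,(\phi_AQ).
\end{aligned}$$

At a fixed observation, the density is thus a finite sum of terms of two kinds.

- A *plain* term is an affine function of $t_I$ times an affine function of $t_J$.
- A *linked* term has the form $\Lambda_{IJ}\,\sigma_Iy_1(t_I)\,\sigma_Jy_2(t_J)$, where at least one of $y_1,y_2$ is constant.

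Only the factors $\Lambda_{IJ}$ depend on $x$. Expand the likelihood by choosing one term for each observation, and fix one such choice. Its linked edges form a subgraph, whose components also have at most $M$ edges. There are two cases.

First, suppose some component of the linked subgraph is a single edge. At one endpoint, that edge contributes $\sigma$ times a constant. All other edges at this endpoint are plain, and there are fewer than $M$ of them. The pair $(t,\sigma)$ of this vertex therefore enters the product as $\sigma$ times a polynomial in $t$ of degree less than $M$. By (5) and independence, the product has mean zero under both priors.

Second, suppose every component of the linked subgraph has at least two edges. The product of the $\Lambda_{IJ}$ over a component vanishes unless all its vertices have the same label. For a component with $e$ edges and $b$ vertices, its mean is therefore $M^{-b}\sum_rx_r^e$. Since $2\le e\le M$, this is the same under both priors by (9). Distinct components use distinct labels, and the remaining factors involve neither the labels nor $x$. The product therefore has the same mean under both priors.

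Summing over the choices shows that the two mixture densities coincide at every such sample. By (11), their total variation distance is at most $C/n$. Lemma A1 gives $R_n(\infty)\ge c\epsilon_1\epsilon_2\epsilon_3$, which is the third bound in (4). ∎

### A.4 Proof of Proposition 1

We adapt the argument of Robins et al. (2009). Redefine $k$ as the smallest $d$th power of an integer that is at least $n^{2d/(d+2\alpha+2\gamma)}$. Then $k\ge n$. With $h=k^{-1/d}$, put $\epsilon_1=c_0h^\alpha$ and $\epsilon_2=c_0h^\gamma\le\epsilon_1$.

Choose a smooth $u$ supported in $(v,1)$ with $|u|\le1$, $\int u=0$ and $\int uQ>0$. Give the cubes independent fair signs $\sigma_I$. Under both priors, let $G=(1+\epsilon_1\sigma_I\phi)/2$ on $I$. Under the first, let $p=1$. Under the second, let

$$p(a\mid w)=1+\epsilon_2u(a)\frac{\sigma_I\phi(w)}{1+\epsilon_1\sigma_I\phi(w)}.$$

For small $c_0$, these laws are in the stated submodel. Since

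$$\int_I\frac{\sigma_I\phi}{1+\epsilon_1\sigma_I\phi}=-\epsilon_1\int_I\frac{\phi^2}{1+\epsilon_1\sigma_I\phi},$$

the estimand under the second prior is always at least $c\epsilon_1\epsilon_2$ below its fixed value under the first.

Condition on the cube of each observation; this has the same law under both priors. Relative to the case $\epsilon_1=\epsilon_2=0$, a dichotomized observation has density $1+\sigma_I\epsilon_1y_1$ under the first prior and $1+\sigma_I(\epsilon_1y_1+\epsilon_2y_2)$ under the second. Here $|y_1|\le1$ and $|y_2|\le C$.

Consider a cube with $N_I$ observations. Averaging over $\sigma_I$ keeps only products of even order. The two mixture densities thus agree if $N_I\le1$, and otherwise differ by at most $C^{N_I}\epsilon_1\epsilon_2$. The first is at least $2^{-N_I}$.

Bound the Kullback–Leibler divergence in each cube by the chi-squared divergence, and sum over cubes. Since $k\ge n$, the total is at most

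$$(\epsilon_1\epsilon_2)^2\,k\sum_{i\ge2}\frac{(Cn/k)^i}{i!}\le C(\epsilon_1\epsilon_2)^2\frac{n^2}k\le Cc_0^4,$$

where $C$ does not depend on $c_0$. For small $c_0$, Pinsker's inequality and Lemma A1 give a risk of at least $c\epsilon_1\epsilon_2$. This is the stated bound. ∎

## Web Appendix B: Risk and efficiency of the estimator

In this appendix, $h=2^{-j_n}$ and $k=h^{-d}\asymp n^{1-\xi}$, and $n$ is sufficiently large. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$ or on $[v,1]\times[0,1]^d$. We write $\operatorname{Id}$ for the identity matrix.

### B.1 Approximation

Let $P_j$ be the Lebesgue projection onto $V_j^q$, acting on $w$ for each $a$, and let $P_{-1}=0$. For $\tau\le q$, Taylor's theorem gives

$$\|y-P_jy\|_\infty\le C2^{-j\tau}\|y\|_{C^\tau}.$$

By (A1)–(A3), the functions $\lambda$ and $p(a\mid\cdot)/g_v$ have bounded $C^\gamma$ norms, and $Q_v$ has bounded $C^{\beta\wedge\gamma}$ norm. The function $\rho$ satisfies the same smoothness condition as $G$, with a larger constant.

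Since $l(j)$ is nonincreasing, $S$ is the orthogonal sum of the spaces $U_{l(j)}\otimes(V_j^q\ominus V_{j-1}^q)$. The squares of an orthonormal basis of the $j$th summand add up to at most $C2^{l(j)+dj}\le Ck$ at every point. So every space used in Section 5.1 satisfies

$$|z(x)|^2\le N:=Ck\log n,\qquad\text{and}\qquad N/m\to0 .$$

Let $Q_l(a,w)=Q(a_l,w)$, where $a_l$ is the left endpoint of the interval of $U_l$ containing $a$. Then $Q^\circ=\sum_{j\le j_n}(P_j-P_{j-1})Q_{l(j)}$ lies in $S$. Applying (A3) to $Q-Q_{l(j)}$ gives

$$\|Q-Q^\circ\|_\infty\le Ch^\beta+C\sum_{j\le j_n}2^{-j\beta-l(j)\kappa}\le C\epsilon_Q,\qquad\epsilon_Q:=K^{-\kappa}+(k^{-\kappa}+h^\beta)\log n. \tag{12}$$

Under (A4′) with $K=\infty$, the same argument approximates $\rho$ in $S$ to within $C\epsilon_\rho$, where $\epsilon_\rho:=(k^{-\kappa}+h^\alpha)\log n$.

### B.2 Properties of the fitting routine

In a call to Fit, let $u=E[Z\mid X]/E[B\mid X]$ be the target. Let $\nu$ be the density of $X$ times $E[B\mid X]$. By (A1), $c\le\nu\le L^2$ and $|u|\le C$ on the relevant domain. Let $\Pi$ be the projection onto $\mathcal U$ in $L^2(\nu)$. Then $\|u-\Pi u\|\le C\inf_{y\in\mathcal U}\|u-y\|$.

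**Lemma B1.** *The output $\hat u$ of (3) has the following properties.*

*(a) $\|E\hat u-\Pi u\|\le1/n$.*

*(b) If $\mathcal U$ is $V^q_{j_n}$ or $V^{3q}_{j_n}$, then $\|E\hat u\|_\infty\le C$ and $\Pr(\|\hat u\|_\infty>C)\le1/n$. Moreover, for all $y$ and $x$,*

$$\operatorname{var}\langle\hat u,y\rangle\le C\|y\|^2/m,\qquad\operatorname{var}\hat u(x)\le CN/m .$$

*(c) Suppose $\|u-u^\circ\|_\infty\le C\epsilon$ for some $u^\circ\in\mathcal U$ and some $\epsilon\ge1/n$. Then there are finitely many nonrandom functions $e_i$ with $\sum_i\|e_i\|^2\le C\epsilon^2$ and $\sup_x\sum_ie_i(x)^2\le CN\epsilon^2$, such that for all $y$ and $x$,*

$$E\langle\hat u-u,y\rangle^2\le\frac{C\|y\|^2}m+\sum_i\langle e_i,y\rangle^2,\qquad E\{\hat u(x)-u(x)\}^2\le\frac{CN}m+\sum_ie_i(x)^2 .$$

*Proof.* Put $\Gamma=\int zz^\top\nu$ and $H=\operatorname{Id}-L^{-2}\Gamma$. Then $0\preceq H\preceq\omega\operatorname{Id}$ for a constant $\omega\in(0,1)$. Write $\Pi u=z^\top\theta^*$, so that $|\theta^*|\le C$. Taking means in (3) gives

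$$\bar\theta_t:=E\theta_t=(\operatorname{Id}-H^t)\theta^*.$$

Since $\omega^T$ decays faster than every power of $n$, (a) follows.

In case (b), choose a basis consisting of a block $z_I$ for each cube $I$. The fitted function does not depend on this choice, and (3) separates over cubes. We have $|z_I|\le Ck^{1/2}$ and $|\bar\theta_{t,I}|\le|\theta_I^*|\le Ck^{-1/2}$. Hence $\|z^\top\bar\theta_t\|_\infty\le C$ for all $t$.

The entries of $Bz_Iz_I^\top$ and $k^{1/2}Zz_I$ have bounded means. Their absolute values and variances are at most $Ck$. By Bernstein's inequality, all their batch averages are within any fixed small constant of their means, except with probability at most $CkTe^{-cm/k}\le1/n$. On that event,

$$|\theta_{t+1,I}|\le\tfrac12(1+\omega)|\theta_{t,I}|+Ck^{-1/2}$$

for all $t$ and $I$. Thus $\|\hat u\|_\infty\le C$.

It remains to bound $\Omega_t=\operatorname{cov}(\theta_t)$. The difference $\theta_{t+1}-\bar\theta_{t+1}$ equals $H(\theta_t-\bar\theta_t)$ plus a conditionally centered batch average. Therefore

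$$\Omega_{t+1}\preceq H\Omega_tH+\frac Cm\int zz^\top\{1+b_t^2+z^\top\Omega_tz\}.$$

In case (b) we may take $b_t=0$, because $z^\top\bar\theta_t$ is bounded. In case (c) we take $b_t=z^\top\bar\theta_t-u$, so that $\|b_t\|\le C(\epsilon+\omega^t)$.

By induction, $\Omega_t\preceq a_t\operatorname{Id}+\Xi_t$, where $a_0=0$, $\Xi_0=0$ and

$$a_{t+1}=\omega^2a_t+\frac Cm(1+Na_t),\qquad\Xi_{t+1}=H\Xi_tH+\frac Cm\int zz^\top(b_t^2+z^\top\Xi_tz).$$

For large $n$ we have $CN/m\le\omega-\omega^2$. It follows that $a_t\le C/m$ and

$$\operatorname{tr}\Xi_{t+1}\le\omega\operatorname{tr}\Xi_t+\|b_t\|^2 .$$

In case (b), $\Xi_T=0$, which gives the variance bounds.

In case (c), $\operatorname{tr}\Xi_T\le C(\epsilon^2+\omega^T)\le C\epsilon^2$. Write $\Xi_T=\sum_{i\ge1}y_iy_i^\top$, and put $e_i=z^\top y_i$ for $i\ge1$ and $e_0=E\hat u-u$. The two displayed bounds in (c) are then the decomposition into variance and squared bias. The pointwise bound on $\sum_ie_i^2$ follows from $|z|^2\le N$, applied to the $e_i$ with $i\ge1$ and to $E\hat u-u^\circ\in\mathcal U$. ∎

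### B.3 The remainder terms

The fits $\hat\lambda$, $\hat\rho$ and the pair $(\hat Q,\hat Q_v)$ are mutually independent. Put

$$\delta^2=N/m+h^{2(\alpha\wedge\beta\wedge\gamma)}+\epsilon_Q^2+\epsilon_\rho^2\le C.$$

By Lemma B1, each of $\hat\lambda$, $\hat\rho$ and $\hat Q$ has mean squared $L^2$ error at most $C\delta^2$. The same holds for $\hat Q_v$. Indeed, given $\hat Q$, its target is $\mathcal E\check Q$, and

$$\|\Pi\mathcal E\check Q-Q_v\|\le C\|\hat Q-Q\|+Ch^{\beta\wedge\gamma}.$$

Part (c) of the lemma and (12) also give

$$E\langle\hat Q-Q,y\rangle^2\le C\|y\|^2(m^{-1}+\epsilon_Q^2). \tag{13}$$

Let $\mathcal A=\{\|\hat\lambda\|_\infty\le C\}$, which has probability at least $1-1/n$. Let $\mathbb P'$ be the empirical measure of Step 5. By (2),

$$\hat\psi-\Psi_v=(\mathbb P'-P)\Phi_P+\mathrm{Rem}_1+\mathrm{Rem}_2+\mathrm{Rem}_3,\qquad\mathrm{Rem}_3=(\mathbb P'-P)(\hat\Phi-\Phi_P). \tag{14}$$

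*The term $\mathrm{Rem}_2$.* Condition on $\hat Q_v$. The conditional variance is at most $C\|Q_v-\hat Q_v\|^2/m$. Up to an error of at most $C\|Q_v-\hat Q_v\|/n$, the conditional mean is

$$\int(\Pi\lambda-\lambda)(Q_v-\hat Q_v)fg_v=\int(\Pi\lambda-\lambda)(Q_v-P_{j_n}Q_v)fg_v .$$

The equality holds because $\hat Q_v$ and $P_{j_n}Q_v$ both lie in $V_{j_n}^q$. Hence

$$E|\mathrm{Rem}_2|\le C\big(\delta m^{-1/2}+h^{\gamma+\beta\wedge\gamma}\big). \tag{15}$$

*The term $\mathrm{Rem}_1$ in the model $\mathcal M$.* With $\nu=fg_vG$,

$$\mathrm{Rem}_1=\int(\hat\rho-\rho)\,\hat\lambda\,\mathcal E(Q-\hat Q)\,\nu\,dw .$$

Condition on $(\hat\lambda,\hat Q)$ and work on $\mathcal A$. The conditional variance is at most $C\|Q-\hat Q\|^2/m$. Up to an error of at most $C\|Q-\hat Q\|/n$, the conditional mean is $\mathcal L(Q-\hat Q)$, where

$$\mathcal L(y)=\int(\Pi\rho-\rho)\,\hat\lambda\,\mathcal Ey\,\nu\,dw$$

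and $\Pi$ projects onto $V^{3q}_{j_n}$. By the Cauchy–Schwarz inequality, $|\mathcal L(y)|\le Ch^\alpha\|y\|$.

A better bound holds for $P_{j_n}y$. Let $\tilde p=P_{j_n}(p/g_v)$, so that $|\tilde p-p/g_v|\le Ch^\gamma$. The function

$$w\mapsto\hat\lambda(w)\int_v^1(P_{j_n}y)(a,w)\,\tilde p(a,w)\,da$$

lies in $V_{j_n}^{3q}$. It is therefore orthogonal to $\Pi\rho-\rho$ in $L^2(\nu)$. Subtracting it inside $\mathcal L$ gives

$$|\mathcal L(P_{j_n}y)|\le Ch^{\alpha+\gamma}\|y\|. \tag{16}$$

Since $P_{j_n}\hat Q=\hat Q$, we have

$$\mathcal L(Q-\hat Q)=\mathcal L(Q-P_{j_n}Q)+\mathcal L\{P_{j_n}(Q-\hat Q)\}.$$

The first term is at most $Ch^{\alpha+\beta}$ in absolute value. In the second, the linear functional $\mathcal L\circ P_{j_n}$ is independent of $\hat Q$, so (13) and (16) apply. Altogether,

$$E\big[|\mathrm{Rem}_1|1_{\mathcal A}\big]\le C\big(\delta m^{-1/2}+h^{\alpha+\beta}+h^{\alpha+\gamma}\epsilon_Q\big). \tag{17}$$

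*The term $\mathrm{Rem}_1$ in the model $\mathcal M'$.* Here $\mathrm{Rem}_1=\langle\hat\rho-\rho,\,b(Q-\hat Q)\rangle$, where $b=\hat\lambda fpG$ is bounded on $\mathcal A$. Let $e_i$ be the functions of Lemma B1(c) for $\hat\rho$. By independence and (13), on $\mathcal A$,

$$E[\mathrm{Rem}_1^2\mid\hat\lambda]\le\frac{C\delta^2}m+\sum_iE\big[\langle be_i,Q-\hat Q\rangle^2\mid\hat\lambda\big]\le C\Big(\frac{\delta^2}m+\epsilon_\rho^2\epsilon_Q^2\Big). \tag{18}$$

*The term $\mathrm{Rem}_3$.* Given the fits, this term has mean zero and variance at most $P(\hat\Phi-\Phi_P)^2/n'$. On $\mathcal A$,

$$|\hat\Phi-\Phi_P|\le C\Big\{|\hat\lambda-\lambda|+|\hat Q_v-Q_v|+D|\hat\rho-\rho|+D|\hat Q-Q|+D|\hat\rho-\rho|\,|\hat Q-Q|\Big\}.$$

By independence, the last product has mean square at most $C\int E(\hat\rho-\rho)^2\,E(\hat Q-Q)^2$. In $\mathcal M$, the first factor is uniformly bounded by Lemma B1(b), so the integral is at most $C\delta^2$. In $\mathcal M'$, Lemma B1(c) bounds it by $C(\delta^2+N\epsilon_\rho^2\epsilon_Q^2)$. Thus

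$$E\big[1_{\mathcal A}\,P(\hat\Phi-\Phi_P)^2\big]\le\begin{cases}C\delta^2&\text{in }\mathcal M,\\ C(\delta^2+N\epsilon_\rho^2\epsilon_Q^2)&\text{in }\mathcal M'.\end{cases} \tag{19}$$

Combining (15) and (17)–(19), and using $N\le n$, we obtain

$$E\Big[1_{\mathcal A}\sum_{i=1}^3|\mathrm{Rem}_i|\Big]\le C\big(\delta m^{-1/2}+h^s+\mathcal B\big),\qquad\mathcal B=\begin{cases}h^{\alpha+\gamma}\epsilon_Q&\text{in }\mathcal M,\\ \epsilon_\rho\epsilon_Q&\text{in }\mathcal M'.\end{cases} \tag{20}$$

### B.4 Proofs of Theorems 2 and 3 and of Remark 2

From the definitions of $\epsilon_Q$ and $\epsilon_\rho$,

$$\mathcal B\le\begin{cases}C\log n\,\big\{(K\wedge k)^{-\kappa}k^{-(\alpha+\gamma)/d}+k^{-s/d}\big\}&\text{in }\mathcal M,\\[2pt] C\log^2n\,\big\{k^{-2\kappa}+k^{-\kappa-(\alpha\wedge\beta)/d}+k^{-s/d}\big\}&\text{in }\mathcal M'.\end{cases} \tag{21}$$

*Proof of Theorem 2.* The function $\Phi_P$ is bounded, so the first term of (14) has mean absolute value at most $Cn^{-1/2}$. Truncation to $[0,1]$ cannot increase the error, and after truncation $\mathcal A^c$ contributes at most $1/n$ to the risk. Also $\delta m^{-1/2}\le Cn^{-1/2}\log^{3/2}n$.

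Since $k\asymp n^{1-\xi}$, (20) and (21) bound the risk by $Cn^{C'\xi}(\log n)^2r_n(K)$, where $C'$ depends only on $d$ and the smoothness indices. In $\mathcal M'$, this step uses $\kappa\ge1/2$. Taking $\xi<\eta/C'$ proves Theorem 2. With Web Appendix A, it also completes the proof of Theorem 1. ∎

*Proof of Theorem 3.* Under (B1) or (B2), $\delta$ is bounded by a negative power of $n$. Hence $\delta m^{-1/2}=o(n^{-1/2})$. By (21) and the strict inequalities assumed, $h^s+\mathcal B=o(n^{-1/2})$ for small $\xi$. So (20) shows that all three remainders are $o_P(n^{-1/2})$, uniformly over the model.

Since $\Phi_P$ is bounded and $n'/n\to1$, replacing $\mathbb P'$ in (14) by the full empirical measure changes the leading term by $o_P(n^{-1/2})$. This proves the expansion.

Finally, the right side of (19) tends to zero. Markov's inequality gives $\mathbb P'(\hat\Phi-\Phi_P)^2=o_P(1)$, which proves consistency of the variance estimate. ∎

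*Proof of Remark 2.* The lower bounds persist because the model is enlarged. For the upper bound, put $\vartheta=(1/\kappa+d/\beta)^{-1}$. Replace $S$ by $U_l\otimes V_j^q$, where $l$ and $j$ are the largest integers with $2^l\le K\wedge k^{\vartheta/\kappa}$ and $2^j\le k^{\vartheta/\beta}$.

Then $j\le j_n$ and $|z|^2\le Ck$, and $Q$ can be approximated uniformly to within $C\epsilon_Q$ with $\epsilon_Q=K^{-\kappa}+k^{-\vartheta}$. The proof of (20) is unchanged. The only new term is $k^{-(\alpha+\gamma)/d-\vartheta}$.

If $\vartheta\ge\gamma/d$, its exponent is at least $2\gamma/d\ge s/d$. Otherwise its exponent is at least

$$\alpha/d+2\vartheta\ge\alpha/d+\min(\kappa,\beta/d)\ge\min(1/2,s/d).$$

In both cases the new term is absorbed by the others. ∎
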